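# A Short Proof of Continuous Dependence on Controls for Sublinear Second Order Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order periodic potential system is considered, affine in a control with values in a compact convex set. The force grows at most like $|x|^\alpha$ with $0\le\alpha<1$, and the averaged potential divided by $|x|^{2\alpha}$ tends to $+\infty$ or to $-\infty$, uniformly in the control. Bartkiewicz and Majewski showed that minimizers of the action in the first case, and minimax critical points (over a sufficiently large disc) in the second, exist and depend upper semicontinuously on the control. We give a short proof of these theorems. It rests on a retraction which lowers the action for all controls simultaneously, and it does not use the Saddle Point Theorem. An application to a Bolza problem with convex action closes the paper.

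2020 *Mathematics Subject Classification.* 34C25, 34H05, 49J15, 49J53.

*Key words and phrases.* continuous dependence, periodic systems, variational methods, minimax values.

## 1. Introduction

This paper is concerned with the control system

$$\ddot x(t)=\big(F^1_x(t,x(t))\big)^Tu(t)+F^2_x(t,x(t)),\quad t\in[0,T]\text{ a.e.},\tag{1.1}$$

under the periodic conditions

$$x(0)=x(T),\qquad \dot x(0)=\dot x(T).\tag{1.2}$$

Here $F^1\colon[0,T]\times\mathbb R^n\to\mathbb R^m$ and $F^2\colon[0,T]\times\mathbb R^n\to\mathbb R$, and the control $u$ takes values in a compact convex set. The fields $F^i_x$ are sublinear, and the averaged potential satisfies one of the conditions $(A_+)$, $(A_-)$ of Section 2.

Our aim is a simpler proof of the main results of Bartkiewicz and Majewski [4, Theorems 3.2, 3.4 and 3.8], with the same hypotheses and conclusions. They concern minimizers of the action under $(A_+)$ and its saddle points under $(A_-)$. These points exist, lie in a ball independent of the control, and converge strongly along subsequences to points of the same type when the controls converge weakly (Theorems 3.3 and 3.4 below).

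The method is geometric. One inequality for the gradient determines a tube around the constant functions, the same for all controls. Outside the tube the action increases with the distance from the constants. Inside it, the action behaves at infinity like the averaged potential. Retracting onto the tube therefore moves both variational problems into a bounded set, where the Arzelà–Ascoli theorem applies.

This observation replaces the separate estimates of [4] for coercivity, for the saddle geometry, for Palais–Smale sequences and for the critical sets. It also proves the convergence of the minimax values, a point at which the argument of [4] needs a supplement (Remark 3.5). Finally, in a bounded set a single explicit gradient step shows that the minimax value is critical, so no pseudo-gradient flow, deformation lemma or Ekeland principle is needed.

Conditions of the type $(A_\pm)$ go back, for $\alpha=0$, to Ahmad, Lazer and Paul [1]; see [8] for periodic systems. Existence for a fixed control and $\alpha<1$ is due to Tang [10]. The study of continuous dependence through upper limits of sets of critical points was begun by Walczak [11], and related results appear in [3, 5, 6]. Jeanjean [7] gives an abstract continuation theorem in which boundedness of the critical points is a hypothesis. We know of no proof of the theorems considered here other than that of [4].

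Several of our ingredients are classical. The splitting into mean and oscillation, and the testing of the gradient against the oscillation, are used in [8, 10, 4]. The minimax class and its intersection property are Rabinowitz's [9]. The gradient step is a discrete form of the usual deformation argument, and similar perturbations of an almost optimal map occur in [2] and [8, Chapter 4]. Our contribution is the common retraction and the reduction it allows. No result of [4] or [10] is used.

## 2. Formulation of the problem

Let $C=C([0,T],\mathbb R^n)$, and let $H=H^1_T$ consist of the absolutely continuous $x\in C$ with $x(0)=x(T)$ and $\dot x\in L^2$. Write $x=\bar x+\tilde x$, where $\bar x=\frac1T\int_0^Tx\,dt$. We give $H$ the inner product

$$(x,z)=\langle\bar x,\bar z\rangle+\int_0^T\langle\dot x,\dot z\rangle\,dt,$$

whose norm is equivalent to the usual one. Then $\|\tilde x\|=\|\dot x\|_{L^2}$ and $\|x\|_\infty\le(1+\sqrt T)\|x\|$. By the Arzelà–Ascoli theorem, bounded subsets of $H$ are relatively compact in $C$.

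Let $M\subset\mathbb R^m$ be nonempty, compact and convex, and let $\mathcal U$ be the set of measurable $u\colon[0,T]\to M$. With the weak topology of $L^2$, the set $\mathcal U$ is compact and metrizable. Since it is bounded in $L^\infty$, convergence $u_k\to u_0$ in $\mathcal U$ is the same as weak convergence in any $L^p$, $1\le p<\infty$, and as weak-$*$ convergence in $L^\infty$. In particular,

$$\int_0^T\langle f_k,u_k\rangle\,dt\to\int_0^T\langle f_0,u_0\rangle\,dt\quad\text{if } f_k\to f_0\text{ in }L^1\text{ and }u_k\to u_0\text{ in }\mathcal U.\tag{2.1}$$

The following assumptions are in force throughout, for $i=1,2$, all $x\in\mathbb R^n$ and almost all $t$:

- **(A1)** $F^i$ is measurable in $t$ and continuously differentiable in $x$;
- **(A2)** $|F^i(t,x)|\le a(|x|)b(t)$, with $a$ continuous and $b\in L^1$;
- **(A3)** $|F^i_x(t,x)|\le g(t)(1+|x|^\alpha)$, with $g\in L^1$ and $\alpha\in[0,1)$.

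Put $V_u(t,x)=\langle F^1(t,x),u(t)\rangle+F^2(t,x)$. For $x\in C$, define $\psi_u(x)\in\mathbb R$ and $N_u(x)\in H$ by

$$\psi_u(x)=\int_0^TV_u(t,x(t))\,dt,\qquad (N_u(x),h)=\int_0^T\langle\nabla_xV_u(t,x(t)),h(t)\rangle\,dt\quad(h\in H).$$

The functional of action on $H$ and its gradient are

$$\varphi_u(x)=\tfrac12\|\tilde x\|^2+\psi_u(x),\qquad \nabla\varphi_u(x)=\tilde x+N_u(x).\tag{2.2}$$

The second formula comes from differentiation under the integral sign, which (A3) permits.

We identify $r\in\mathbb R^n$ with a constant function, so that $\varphi_u(r)=\int_0^TV_u(t,r)\,dt$. With the exponent $\alpha$ of (A3), the two alternative hypotheses are

- **$(A_\pm)$** $|r|^{-2\alpha}\varphi_u(r)\to\pm\infty$ as $|r|\to\infty$, uniformly in $u\in\mathcal U$.

**Definition 2.1.** For sets $Z_k\subset H$, the Painlevé–Kuratowski upper limit $\operatorname{LimSup}Z_k$ is the set of all norm cluster points of sequences $x_k\in Z_k$.

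## 3. Continuous dependence of solutions on controls

We begin with two lemmas that serve both cases.

**Lemma 3.1.** *Let $B\subset H$ be bounded and let $u_k\to u_0$ in $\mathcal U$.*

(a) *On $B$, the maps $\varphi_u$ and $\nabla\varphi_u$ are bounded uniformly in $u$, each $\nabla\varphi_u$ is uniformly continuous, and $\varphi_{u_k}\to\varphi_{u_0}$ uniformly.*

(b) *If $x_k\in B$ and $\nabla\varphi_{u_k}(x_k)\to0$, then along a subsequence $x_k$ converges in $H$ to a critical point $x_0$ of $\varphi_{u_0}$, and $\varphi_{u_k}(x_k)\to\varphi_{u_0}(x_0)$.*

*Proof.* We first show that $\psi$ and $N$ are continuous on $\mathcal U\times C$. If $z_k\to z_0$ in $C$, then $F^i(\cdot,z_k)\to F^i(\cdot,z_0)$ and $F^i_x(\cdot,z_k)\to F^i_x(\cdot,z_0)$ in $L^1$ by dominated convergence. By (2.1), $\psi_{u_k}(z_k)\to\psi_{u_0}(z_0)$, and the functionals

$$C\ni h\mapsto\int_0^T\langle\nabla_xV_{u_k}(t,z_k),h\rangle\,dt$$

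converge pointwise to the one with $k=0$. Their norms are bounded, so they converge uniformly on the unit ball of $H$, which is relatively compact in $C$. This means that $N_{u_k}(z_k)\to N_{u_0}(z_0)$ in $H$.

Thus $\psi$ and $N$ are bounded and uniformly continuous on the compact product of $\mathcal U$ and the closure of $B$ in $C$. By (2.2), this gives (a).

For (b), take a subsequence of $(x_k)$ converging in $C$. Along it,

$$x_k=\bar x_k+\nabla\varphi_{u_k}(x_k)-N_{u_k}(x_k)$$

converges in $H$, and we may pass to the limit in (2.2). □

We now construct the tube. By (A3), $\|N_u(x)\|\le K_0(1+\|x\|^\alpha)$ with $K_0$ independent of $u$. Also $\|x\|^\alpha\le|\bar x|^\alpha+\|\tilde x\|^\alpha$, and $K_0s^\alpha\le s/2+\text{const}$ for $s\ge0$. Hence, for some $K>0$ and all $u\in\mathcal U$, $x\in H$,

$$\|N_u(x)\|\le\tfrac12\big(\|\tilde x\|+w(\bar x)\big),\qquad\text{where } w(r)=K(1+|r|^\alpha).\tag{3.1}$$

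Define

$$\Omega=\{x\in H:\|\tilde x\|\le w(\bar x)\},\qquad Px=\bar x+\frac{w(\bar x)}{\max\{w(\bar x),\|\tilde x\|\}}\,\tilde x.$$

The map $P$ is a continuous retraction of $H$ onto $\Omega$. It preserves the mean and fixes the constants.

**Lemma 3.2.** (a) *For every $u\in\mathcal U$ we have $\varphi_u\circ P\le\varphi_u$, and all critical points of $\varphi_u$ lie in $\Omega$.*

(b) *Under $(A_\pm)$, the set $\{x\in\Omega:\pm\varphi_u(x)\le L\text{ for some }u\in\mathcal U\}$, with the corresponding sign, is bounded for every $L\in\mathbb R$.*

*Proof.* If $x\notin\Omega$, then (2.2) and (3.1) give

$$(\nabla\varphi_u(x),\tilde x)\ge\tfrac12\|\tilde x\|\big(\|\tilde x\|-w(\bar x)\big)>0.$$

So $x$ is not critical. Applied along the segment from $Px$ to $x$, the same inequality shows that $\varphi_u$ increases on that segment. This proves (a).

If $x\in\Omega$, the segment from $\bar x$ to $x$ has length at most $w(\bar x)$, and on it $\|\nabla\varphi_u\|\le2w(\bar x)$ by (3.1). Therefore

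$$|\varphi_u(x)-\varphi_u(\bar x)|\le2w(\bar x)^2\le8K^2|\bar x|^{2\alpha}\qquad\text{when }|\bar x|\ge1.$$

By $(A_\pm)$, it follows that $\pm\varphi_u(x)\to\infty$ as $|\bar x|\to\infty$, uniformly in $x\in\Omega$ and $u\in\mathcal U$. So $\bar x$ is bounded on the set in (b), and then so is $\|\tilde x\|\le w(\bar x)$. □

### 3.1. The case of minimizers

Let $Y_u$ denote the set of minimizers of $\varphi_u$ on $H$.

**Theorem 3.3.** *If* (A1)–(A3) *and $(A_+)$ hold, then*

(a) *$Y_u\ne\emptyset$ for every $u\in\mathcal U$;*

(b) *one ball of $H$ contains all the sets $Y_u$;*

(c) *if $u_k\to u_0$ in $\mathcal U$, then every sequence $x_k\in Y_{u_k}$ has a subsequence converging in $H$ to a point of $Y_{u_0}$.*

*In particular, $\emptyset\ne\operatorname{LimSup}Y_{u_k}\subset Y_{u_0}$, and $x_k\to x_0$ in $H$ if $Y_{u_0}=\{x_0\}$.*

*Proof.* Let $L=\sup_u\varphi_u(0)<\infty$ and $B=\{x\in\Omega:\varphi_u(x)\le L\text{ for some }u\}$. By Lemma 3.2, $B$ is bounded, contains every $Y_u$, and satisfies $\inf_B\varphi_u=\inf_H\varphi_u$. This gives (b).

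A minimizing sequence in $B$ has a subsequence converging weakly in $H$ and uniformly. Its limit is a minimizer, because $\psi_u$ is continuous on $C$ and $\|\tilde x\|^2$ is weakly lower semicontinuous. This gives (a).

In (c), Lemma 3.1(b) yields a subsequence $x_k\to x_0$ such that, for every $z\in H$,

$$\varphi_{u_0}(x_0)=\lim\varphi_{u_k}(x_k)\le\lim\varphi_{u_k}(z)=\varphi_{u_0}(z).$$

The last assertions follow by applying (c) to arbitrary subsequences. □

### 3.2. The case of saddle points

Let $X^+=\{x\in H:\bar x=0\}$, and let $B_R^-$ be the disc of constant functions $r$ with $|r|\le R$. Let $\Gamma$ be the set of continuous maps $\gamma\colon B_R^-\to H$ that are the identity on $\partial B_R^-$. Put

$$c_u=\inf_{\gamma\in\Gamma}\max_{B_R^-}\varphi_u\circ\gamma,\qquad S_u=\{x\in H:\varphi_u(x)=c_u,\ \nabla\varphi_u(x)=0\}.$$

As in [4], the radius is chosen so that

$$\max_{\partial B_R^-}\varphi_u<\inf_{X^+}\varphi_u\quad\text{for every }u\in\mathcal U.\tag{3.2}$$

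**Theorem 3.4.** *If* (A1)–(A3) *and $(A_-)$ hold, then all sufficiently large $R$ satisfy* (3.2). *For every $R$ satisfying* (3.2),

(a) *$S_u\ne\emptyset$ for every $u\in\mathcal U$;*

(b) *one ball of $H$ contains all the sets $S_u$;*

(c) *if $u_k\to u_0$ in $\mathcal U$, then $c_{u_k}\to c_{u_0}$, and every sequence $x_k\in S_{u_k}$ has a subsequence converging in $H$ to a point of $S_{u_0}$.*

*In particular, $\emptyset\ne\operatorname{LimSup}S_{u_k}\subset S_{u_0}$, and $x_k\to x_0$ in $H$ if $S_{u_0}=\{x_0\}$.*

*Proof.* We prove (b), (c) and (a) in this order.

*First step.* The set $P(X^+)$ is bounded. By Lemmas 3.1(a) and 3.2(a), there is an $L$ such that $\varphi_u\ge-L$ on $X^+$ for all $u$. Hence $(A_-)$ gives (3.2) for all large $R$.

Every $\gamma\in\Gamma$ meets $X^+$. Otherwise $r\mapsto R\,\overline{\gamma(r)}/|\overline{\gamma(r)}|$ would retract $B_R^-$ onto its boundary, contrary to Brouwer's theorem. Thus $c_u\ge\inf_{X^+}\varphi_u\ge-L$. By Lemma 3.2, the set

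$$B=\{x\in\Omega:\varphi_u(x)\ge-L-1\text{ for some }u\in\mathcal U\}$$

is bounded and contains every $S_u$. This proves (b).

*Second step.* If $\gamma\in\Gamma$, then $P\circ\gamma\in\Gamma$. By Lemma 3.2(a), the infimum defining $c_u$ may therefore be taken over the class $\Gamma_\Omega$ of maps in $\Gamma$ with values in $\Omega$.

Let $u,v\in\mathcal U$ and $\gamma\in\Gamma_\Omega$, and let $x$ maximize $\varphi_u$ on the image of $\gamma$. Then $\varphi_u(x)\ge c_u\ge-L$, so $x\in B$ and

$$c_u\le\varphi_u(x)\le\max\varphi_v\circ\gamma+\sup_B|\varphi_u-\varphi_v|.$$

Taking the infimum over $\gamma$, and then exchanging $u$ and $v$, we get

$$|c_u-c_v|\le\sup_B|\varphi_u-\varphi_v|.\tag{3.3}$$

Now Lemma 3.1(a) gives $c_{u_k}\to c_{u_0}$, and Lemma 3.1(b) gives the rest of (c).

*Third step.* Fix $u$, write $\varphi=\varphi_u$ and $c=c_u$, and suppose that $S_u=\emptyset$. For $0<\delta<1$ the set $A=\{x\in\Omega:|\varphi(x)-c|\le\delta\}$ lies in $B$. If $\delta$ is small enough, then

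$$\|\nabla\varphi\|\ge\delta\ \text{ on }A,\qquad \varphi\le c-\delta\ \text{ on }\partial B_R^-.$$

Indeed, if the first inequality failed for arbitrarily small $\delta$, Lemma 3.1(b) would produce a point of $S_u$. The second follows from (3.2) and $c\ge\inf_{X^+}\varphi$.

By Lemma 3.1(a), there is $\tau\in(0,1)$ such that $\|\nabla\varphi(x-s\nabla\varphi(x))-\nabla\varphi(x)\|\le\delta/2$ for $x\in A$ and $0\le s\le\tau$. The derivative of $s\mapsto\varphi(x-s\nabla\varphi(x))$ is then at most $-\frac12\|\nabla\varphi(x)\|^2$, so

$$\varphi(x-s\nabla\varphi(x))\le\varphi(x)-s\delta^2/2\qquad(x\in A,\ 0\le s\le\tau).\tag{3.4}$$

Choose $\gamma\in\Gamma_\Omega$ with $\max\varphi\circ\gamma<c+\tau\delta^2/2$. Take a continuous $\chi\colon\mathbb R\to[0,\tau]$ equal to $0$ on $(-\infty,c-\delta]$ and to $\tau$ on $[c,\infty)$, and put

$$\eta(x)=x-\chi(\varphi(x))\nabla\varphi(x).$$

Since $\eta$ is continuous and fixes $\partial B_R^-$, we have $\eta\circ\gamma\in\Gamma$. Let $x$ lie in the image of $\gamma$. Then either $\eta(x)=x$ and $\varphi(x)\le c-\delta$, or $x\in A$. By (3.4), $\eta$ does not increase $\varphi$ at $x$, and it lowers $\varphi$ by at least $\tau\delta^2/2$ if $\varphi(x)\ge c$. So $\varphi(\eta(x))<c$ in every case. As $B_R^-$ is compact, $\max\varphi\circ\eta\circ\gamma<c$, which contradicts the definition of $c$. This proves (a).

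The last assertions follow from (c) as in Theorem 3.3. □

**Remark 3.5.** In [4], the convergence $c_{u_k}\to c_{u_0}$ is deduced by applying uniform convergence on balls to all $\gamma\in\Gamma$ at once. The images of these maps lie in no common ball, and $\varphi_u-\varphi_v$ can be unbounded on $H$: for $m=n$ and $F^1(t,x)=x$ it is a nonzero linear functional whenever $u\ne v$. A single fixed $\gamma$ still yields $\limsup c_{u_k}\le c_{u_0}$, but the opposite inequality needs a further argument. Estimate (3.3) supplies it.

### 3.3. Remarks on periodic solutions

The Fundamental Lemma [8, Chapter 1] states the following. If $v,f\in L^1$ and $\int_0^T\langle v,\dot h\rangle\,dt=-\int_0^T\langle f,h\rangle\,dt$ for all smooth $T$-periodic $h$, then $\int_0^Tf\,dt=0$ and $v(t)=\text{const}+\int_0^tf\,ds$ almost everywhere. With $v=\dot x$ and $f=\nabla_xV_u(\cdot,x)$, it shows that critical points of $\varphi_u$ solve (1.1)–(1.2). The converse is an integration by parts. We thus recover [4, Theorem 3.8], where, as in the two theorems it summarizes, $\alpha$ is the exponent of (A3).

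**Theorem 3.6.** *Assume* (A1)–(A3) *and either $(A_+)$ or $(A_-)$. Put $Z_u=Y_u$ in the first case, and $Z_u=S_u$, with $R$ satisfying* (3.2), *in the second. Then each $Z_u$ is a nonempty set of solutions to* (1.1)–(1.2). *If $u_k\to u_0$ in $\mathcal U$, every sequence $x_k\in Z_{u_k}$ has a strong cluster point in $Z_{u_0}$.*

*If $(A_+)$ holds and every $\varphi_u$ is strictly convex, then the solution is unique and depends continuously on $u\in\mathcal U$ in the norm of $H$.*

*Proof.* Apply Theorems 3.3 and 3.4. A strictly convex functional has at most one critical point. □

## 4. Existence of optimal controls

As an application, consider the minimization of

$$J(x,u)=\int_0^Tf(t,x(t),\dot x(t),u(t))\,dt+l(x(T))$$

over the pairs $(x,u)\in H\times\mathcal U$ satisfying (1.1)–(1.2). We assume:

- **(A4)** $l$ is lower semicontinuous, and $f(t,x,v,u)$ is measurable in $t$, continuous in $(x,v,u)$ and convex in $u\in M$. For every $\rho>0$ there is a constant $C_\rho$ such that $|f|\le C_\rho(1+|v|^2)$ when $|x|\le\rho$.

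**Theorem 4.1.** *If* (A1)–(A4) *and $(A_+)$ hold and every $\varphi_u$ is convex, then $J$ attains its minimum.*

*Proof.* By convexity, the admissible pairs are exactly those with $x\in Y_u$. By Theorem 3.3 and the compactness of $\mathcal U$, there is a minimizing sequence with $u_k\to u_0$ in $\mathcal U$ and $x_k\to x_0\in Y_{u_0}$ in $H$. We may assume that $\dot x_k\to\dot x_0$ almost everywhere, with a majorant in $L^2$. Since $M$ is compact, dominated convergence gives

$$\int_0^T\big|f(t,x_k,\dot x_k,u_k)-f(t,x_0,\dot x_0,u_k)\big|\,dt\to0.$$

The functional $u\mapsto\int_0^Tf(t,x_0,\dot x_0,u)\,dt$ is convex and $L^2$-continuous on $\mathcal U$, hence weakly lower semicontinuous. As $l$ is also lower semicontinuous, $J(x_0,u_0)\le\liminf J(x_k,u_k)$. □

This contains [4, Theorem 4.1]. The alternative $(A_-)$ allowed there cannot occur for convex $\varphi_u$, because $2\varphi_u(0)\le\varphi_u(r)+\varphi_u(-r)$.
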